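\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wbox}{\hfill$\square$}

\begin{document}

\title{A Short Proof of the Simple Regret Bound for Bayesian Optimization on an Estimated Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent {\bf Abstract:}
Bayesian optimization in high dimensions can be carried out by estimating a low-dimensional subspace and running expected improvement (EI) inside it.
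Hu, Li and Cai gave an explicit simple regret bound for such an algorithm.
Their proof, like later analyses of EI, follows the posterior variances and the realized improvements along the run.
We give a proof that follows neither.
Any two points selected by EI are at a distance of at least a fixed multiple of the final regret on the subspace, so one comparison of volumes yields the bound, with slightly better constants.
We also state two conditions that the original proof uses tacitly, and show by examples that neither can be dropped.

\vspace{9pt}
\noindent {\it Key words and phrases:}
Dimension reduction, expected improvement, packing, simple regret.
\end{quotation}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of a costly function by fitting a Gaussian process (GP) to the values seen so far and evaluating the function where an acquisition criterion is largest.
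A standard criterion is the expected improvement (EI) \citep{JSW98}.

The guarantees for this procedure deteriorate quickly with the dimension.
If the objective depends on only a few linear combinations of its inputs, one can estimate these first and optimize afterwards.
The sequential MAVE-BO (sMAVE-BO) algorithm of \cite{HLC24} does so with the minimum average variance estimation (MAVE) method of \cite{XTLZ02}.
Their main theorem bounds its simple regret by a subspace error plus an explicit multiple of $N_1^{-1/d}$, where $d$ is the reduced dimension and $N_1+1$ points are evaluated in the subspace.

In this paper we derive that theorem from one observation.
The EI at a point is at most a constant times its distance to \emph{any} earlier point, while the maximum of EI is at least a constant times the regret \citep{Bull11}.
The selected points are therefore pairwise separated in proportion to the final regret, and a ball cannot hold many well separated points.
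We need no count of large variances, no count of large improvements and no recursion for the regret.
The only outside tools are elementary Hilbert space theory and Fourier inversion.

Section 2 fixes the notation, Section 3 discusses earlier proofs, and Section 4 recalls the algorithm.
Section 5 states the theorem and deduces it from two lemmas, and Section 6 gives three extensions.
Appendix \ref{app:lemmas} proves the lemmas.
Appendix \ref{app:examples} contains the two examples, which are not part of the proof.

\section{Preliminary background}

We write $\Vert\cdot\Vert_2$ for the Euclidean and spectral norms, $\Vert\cdot\Vert_F$ for the Frobenius norm, and $a^+=\max(0,a)$.
Let $W$ be a standard normal variable with density $\phi$ and distribution function $\Phi$, and put
$$h(x)=E(x+W)^+=x\Phi(x)+\phi(x).$$
The function $h$ is positive and increasing, with $h(0)<\tfrac12$ and $h(x)=x+h(-x)$. Hence
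\begin{equation}\label{hratio}
\frac{h(x)}{h(-x)}=1+\frac{x}{h(-x)}\geq 2x \qquad (x\geq 0).
\end{equation}
If $f$ is maximal at $\bx^*$ and is evaluated without noise at $\bx_1,\dots,\bx_N$, the \emph{simple regret} is $r_N=f(\bx^*)-\max_{n\leq N}f(\bx_n)$.

\subsection{Linear dimension reduction framework}

Let $d<D$, and let $\cX\subset\mathbb{R}^D$ and $\cZ\subset\mathbb{R}^d$ be the closed balls of radius $\rho=1+\bar\epsilon\geq 1$ about the origin.
The objective has the form
\begin{equation}\label{model}
f(\bx)=g(B^T\bx),\qquad \bx\in\cX,
\end{equation}
with a link function $g:\cZ\to\mathbb{R}$ and a $D\times d$ matrix $B$ such that $B^TB=I_d$.
For a $D\times d$ estimate $\hat B$ with $\hat B^T\hat B=I_d$, define
$$\hat g(\bz)=f(\hat B\bz),\qquad \hat f(\bx)=\hat g(\hat B^T\bx),\qquad \Delta=\Vert B^T(I_D-\hat B\hat B^T)\Vert_F .$$

\subsection{The Gaussian process model and expected improvement}

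Fix a GP prior on $\cZ$ with covariance $k(\bz,\bz')=K(\bz-\bz')$, where $K$ is a positive definite function on $\mathbb{R}^d$.
Given a finite data set $\cG_n$ of pairs $(\bz_i,y_i)$, let $\mu_n$ and $\sigma_n$ be the posterior mean and standard deviation, and let $y_n^*$ be the largest response in $\cG_n$.
The expected improvement is
\begin{equation}\label{EI}
\alpha_n(\bz)=E\big(\mu_n(\bz)-y_n^*+\sigma_n(\bz)W\big)^+ .
\end{equation}

\section{Literature review on regret bounds for EI}

The proofs known to us of rates for noise-free EI follow one of two routes.
Both start from Lemma 8 of \cite{Bull11}, or a refinement of it.
That lemma bounds EI from below by a multiple of the true improvement, and from above by the true improvement plus a multiple of $\sigma_n$.
The two terms of the upper bound must then be controlled along the run.

The first route is by counting.
\cite{Bull11} uses a covering to show that $\sigma_n(\bz_{n+1})$ is seldom large, uses a telescoping sum to show that the improvement is seldom large, and then finds a time at which both are small.
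\cite{HLC24} follow this route with explicit constants, and \cite{WWD25} treat constrained EI in a similar way.

The second route is by recursion.
\cite{VP26} prove an inequality of the form $r_{n+1}\leq qr_n+C\sigma_n(\bz_{n+1})$ with $q<1$, rank the standard deviations, and iterate the inequality over the times of the smallest ones.
Their Lemma 2.1 applies a packing argument to these standard deviations.
Using Kolmogorov widths, they reach minimax rates for Mat\'ern kernels. For smooth kernels these are faster than the rate studied here.

We keep Bull's lower bound, and reprove it, but replace the upper bound by (\ref{upper}), in which neither of the two terms appears.
EI can then be handled like the Piyavskii--Shubert algorithm of Lipschitz optimization, whose analysis by packing is well known; see \cite{BCDG20}.
The passage from $f$ to $\hat g$ is not new.
The splitting of the regret and the Fourier change of variables behind Lemma \ref{lmnorm} are those of \cite{HLC24}, and estimates of the same type appear in \cite{DKC13}.
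We apply the change of variables to finite sums only, which avoids the Fourier description of the function space and the extension theorem for its elements.

\section{Methodology}

Algorithm \ref{alg} recalls sMAVE-BO.
Its MAVE step minimizes the sum
$$\sum_{i,j\leq N_0}w_{ij}\{y_i-a_j-b_j^T\hat B^T(\bx_i-\bx_j)\}^2$$
over $a_j$, $b_j$ and $\hat B$, with kernel weights $w_{ij}\geq0$.
Our argument holds for every realization of $\hat B$ with $\Delta<1$ and every way of breaking ties.

\begin{algorithm}[ht]
\caption{The sMAVE-BO algorithm of \cite{HLC24}}\label{alg}
\begin{algorithmic}[1]
\State Observe $y_i=f(\bx_i)$ at $N_0$ uniform random points of $\cX$.
\State Compute $\hat B$ by MAVE, and initialize the data set $\cG_{N_0}$ (see below).
\For{$n=N_0,\dots,N-1$}
\State Choose $\bz_{n+1}$ to maximize $\alpha_n$ over $\cZ$ (any point if $\cG_n=\emptyset$).
\State Set $\bx_{n+1}=\hat B\bz_{n+1}$ and observe $y_{n+1}=f(\bx_{n+1})=\hat g(\bz_{n+1})$.
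\State Set $\cG_{n+1}=\cG_n\cup\{(\bz_{n+1},y_{n+1})\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The pseudocode in \cite{HLC24} takes $\cG_{N_0}=\{(\hat B^T\bx_i,y_i)\}_{i\leq N_0}$.
These pairs do not in general lie on the graph of $\hat g$.
The proof there leaves them out and treats the loop as a run of EI on $\hat g$ with $N-N_0$ evaluations.
We follow the proof, since the bound is false for the other initialization.

\section{Theoretical Analysis}

Section \ref{sec:rkhs} expresses the posterior through a projection, Section \ref{sec:bound} states the regret bound, and Section \ref{sec:proof} proves it.

\subsection{Reproducing kernel Hilbert space}\label{sec:rkhs}

Let $\cH$ be the reproducing kernel Hilbert space of $k$ on $\cZ$, with norm $\Vert\cdot\Vert$, and write $k_\bz=k(\cdot,\bz)$.
The $k_\bz$ span a dense subspace of $\cH$, and $u(\bz)=\langle u,k_\bz\rangle$ for all $u\in\cH$.

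Let $P_n$ be the orthogonal projection onto the span of the $k_{\bz_i}$ with $(\bz_i,y_i)\in\cG_n$.
If the prior mean is zero and the responses are the values of some $u\in\cH$, the usual posterior formulas read
\begin{equation}\label{post}
\mu_n(\bz)=\langle u,P_nk_\bz\rangle,\qquad \sigma_n(\bz)=\Vert k_\bz-P_nk_\bz\Vert .
\end{equation}
Indeed, Gaussian conditioning is orthogonal projection, and the covariances of the process are the inner products of the $k_\bz$.

\subsection{Simple regret bound}\label{sec:bound}

The assumptions listed by \cite{HLC24} are as follows.

\medskip
\noindent (A1) The objective $f$ satisfies (\ref{model}).

\noindent (A2) $g\in\cH$, and $K$ is continuous and integrable.

\noindent (A3) $\cF K(\bxi)=\int e^{-2\pi i\bz^T\bxi}K(\bz)\,d\bz$ is a non-increasing function of $\Vert\bxi\Vert_2$.

\noindent (A4) $g$ is $C^2$, its partial derivatives of order at most two are bounded by $C_2>0$ in absolute value, and its Hessian at $0$ has full rank.

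\medskip
Of (A4) we use only the bound on the first derivatives.
Their theorem refers to ``(A1)--(A6)'', but no (A5) or (A6) is stated.
Its proof relies on two further conditions.

\medskip
\noindent (B1) $2\{K(0)-K(\bz)\}\leq C_2d\,\Vert\bz\Vert_2^2$ for all $\bz$.

\noindent (B2) The loop is a run of EI on $\hat g$: $\cG_{N_0}=\emptyset$ and the prior mean is zero.

\medskip
Condition (B1) is their inequality (B.6), and it is how $C_2$ enters the second term of the bound.
Condition (B2) is what allows their Lemma 4 to be applied to $\hat g$.
The zero mean may be replaced by the flat prior of \cite{Bull11}, whose error estimate they quote; see Section \ref{sec:ext}.
Appendix \ref{app:examples} shows that the theorem fails if either (B1) or (B2) is omitted.

Let $\bz^*$ maximize $\hat g$ on $\cZ$, and put
$$\hat r_N=\hat g(\bz^*)-\max_{N_0<n\leq N}\hat g(\bz_n),\qquad R'=(1-\Delta^2)^{-1/4}R,\qquad \kappa=\frac{h(R')}{h(-R')}.$$

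\begin{thm}\label{thm1}
Assume (A1)--(A4), (B1) and (B2). If $\Vert g\Vert\leq R$, $\Delta<1$ and $N>N_0$, then
\begin{gather}
r_N\leq\Vert f-\hat f\Vert_\infty+\hat r_N,\qquad \Vert f-\hat f\Vert_\infty\leq\rho C_2\sqrt d\,\Delta, \label{part1}\\
\hat r_N\leq 2\rho\kappa(R'+1)\sqrt{C_2d}\,(N-N_0)^{-1/d}. \label{part2}
\end{gather}
In particular, if $N_1=N-N_0-1\geq1$, then
\begin{align}
r_N&\leq 2\Vert f-\hat f\Vert_\infty+\hat r_N \nonumber\\
&\leq 2\rho C_2\sqrt d\,\Delta+\kappa\big[4R'N_1^{-1}+\rho(R'+1)\sqrt{C_2}\,2^{1/d}d\,N_1^{-1/d}\big]. \label{original}
\end{align}
\end{thm}

The bound (\ref{original}) is Theorem 1 of \cite{HLC24}, with the same constants.
By (\ref{part1}) and (\ref{part2}), the term $4R'N_1^{-1}$ and the factor $2$ on the subspace error can be deleted from it.

\subsection{Proof of the main theorem}\label{sec:proof}

We use two lemmas, both under the hypotheses of Theorem \ref{thm1}. Their proofs are in Appendix \ref{app:lemmas}.

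\begin{lem}\label{lmnorm}
$\hat g\in\cH$ and $\Vert\hat g\Vert\leq R'$.
\end{lem}

\begin{lem}\label{lmsep}
For $N_0<i\leq n<N$, we have $\hat r_N\leq\kappa(R'+\tfrac12)\Vert k_{\bz_{n+1}}-k_{\bz_i}\Vert$.
\end{lem}

{\sc Proof of Theorem \ref{thm1}.}
The first inequality of (\ref{part1}) holds because $\hat f(\bx^*)\leq\hat g(\bz^*)$ and $f(\bx_n)=\hat g(\bz_n)$ for $n>N_0$.
The second holds because $g$ is $C_2\sqrt d$-Lipschitz and $\Vert B^T\bx-B^T\hat B\hat B^T\bx\Vert_2\leq\rho\Delta$ on $\cX$.

Let $L=\sqrt{C_2d}$ and $c=\kappa(R'+\tfrac12)L$.
By (B1), $\Vert k_\bz-k_{\bz'}\Vert\leq L\Vert\bz-\bz'\Vert_2$.
So by Lemma \ref{lmsep} the open balls of radius $\hat r_N/(2c)$ about $\bz_{N_0+1},\dots,\bz_N$ are disjoint.
They lie in the ball of radius $\rho+\hat r_N/(2c)$ about the origin, and comparing volumes gives
$$(N-N_0)^{1/d}\,\hat r_N\leq 2\rho c+\hat r_N .$$
By Lemma \ref{lmnorm} and (\ref{hratio}), $\hat r_N\leq\langle\hat g,k_{\bz^*}-k_{\bz_N}\rangle\leq2\rho R'L\leq\rho\kappa L$.
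The right side of the display is thus at most $2\rho\kappa(R'+1)L$, which proves (\ref{part2}).

Finally, (\ref{original}) follows because $2\sqrt d\leq2^{1/d}d$, that is, $4\leq4^{1/d}d$.
This is an equality for $d=1,2$, and for $d\geq3$ we have $4^{1/d}d\geq d+\log4>4$.
\wbox

\section{Extension}\label{sec:ext}

\emph{The subspace error is of second order.}
Let $t=\sqrt{1-\Delta^2}$.
The proof of Lemma \ref{lmnorm} shows that all singular values of $B^T\hat B$ are at least $t$, so $B^T\hat B\cZ\supseteq t\cZ$.
Hence $\hat g(\bz^*)\geq g(tB^T\bx^*)\geq f(\bx^*)-\rho C_2\sqrt d\,(1-t)$.
Since $1-t\leq\Delta^2$,
$$r_N\leq\rho C_2\sqrt d\,\Delta^2+\hat r_N .$$

\emph{An unknown constant mean.}
Suppose that the mean is a constant with a flat prior.
The posterior is then given by the best linear predictor whose weights sum to one \citep[Section 2.2]{Bull11}.
Thus (\ref{post}) holds with $P_n$ the projection onto the affine hull of the $k_{\bz_i}$.
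The orthogonality used in Lemma \ref{lmsep} persists, so Theorem \ref{thm1} holds with the same proof.

\emph{Keeping the initial sample.}
Let $\bz_i=\hat B^T\bx_i$ for $i\leq N_0$.
The pairs $(\bz_i,y_i)$ can be kept if they are modelled as having independent $N(0,\lambda^2)$ errors, $\lambda>0$, and are not counted in $y_n^*$.
To see this, work in $\cH\oplus\mathbb{R}^{N_0}$ and let ${\bf e}_i$ be the coordinate vectors.
Replace $k_\bz$ by $(k_\bz,0)$, represent the $i$th initial observation by $(k_{\bz_i},\lambda{\bf e}_i)$, and take
$$u=\Big(\hat g,\ \lambda^{-1}\sum_{i\leq N_0}\{f(\bx_i)-\hat f(\bx_i)\}{\bf e}_i\Big).$$
Every response is the inner product of $u$ with its representer, so (\ref{post}) holds.
The same proof gives Theorem \ref{thm1} with $R'^2$ increased by $N_0\lambda^{-2}\Vert f-\hat f\Vert_\infty^2$.

\appendix

\section{Proof of the supporting lemmas in Section \ref{sec:proof}}\label{app:lemmas}

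{\sc Proof of Lemma \ref{lmnorm}.}
Let $A=B^T\hat B$.
The matrix $I_d-AA^T=B^T(I_D-\hat B\hat B^T)B$ has eigenvalues $\lambda_j\geq0$ with sum $\Delta^2<1$.
Hence $\Vert A\Vert_2\leq1$ and $(\det A)^2=\prod_j(1-\lambda_j)\geq1-\Delta^2$.

Take finitely many arbitrary points $\bz_j\in\cZ$ and reals $c_j$, and put $T(\bxi)=|\sum_jc_je^{2\pi i\bz_j^T\bxi}|^2$.
Fourier inversion applies to $K$, which is continuous, integrable and positive definite.
By (A3), $\cF K(\bxi)\leq\cF K(A^T\bxi)$. Therefore
\begin{align*}
\Big\Vert\sum_jc_jk_{A\bz_j}\Big\Vert^2&=\int T(A^T\bxi)\,\cF K(\bxi)\,d\bxi\\
&\leq\int T(A^T\bxi)\,\cF K(A^T\bxi)\,d\bxi=\frac1{|\det A|}\Big\Vert\sum_jc_jk_{\bz_j}\Big\Vert^2 .
\end{align*}
So $k_\bz\mapsto k_{A\bz}$ extends to a linear operator $U$ on $\cH$ of norm at most $(1-\Delta^2)^{-1/4}$.
Since $\hat g(\bz)=g(A\bz)=\langle g,Uk_\bz\rangle$, we have $\hat g=U^*g$.
\wbox

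\bigskip
{\sc Proof of Lemma \ref{lmsep}.}
By (B2) and Lemma \ref{lmnorm}, (\ref{post}) holds with $u=\hat g$.
Let $a=\alpha_n(\bz_{n+1})$, $\delta=\Vert k_{\bz_{n+1}}-k_{\bz_i}\Vert$ and $p=P_nk_{\bz_{n+1}}$.
The vectors $k_{\bz_{n+1}}-p$ and $p-k_{\bz_i}$ are orthogonal, so each has norm at most $\delta$.
As $y_n^*\geq\hat g(\bz_i)$, this gives
$$\sigma_n(\bz_{n+1})\leq\delta,\qquad \mu_n(\bz_{n+1})-y_n^*\leq\langle\hat g,p-k_{\bz_i}\rangle\leq R'\delta .$$
Hence, by (\ref{EI}),
\begin{equation}\label{upper}
a\leq R'\delta+\delta\,EW^+\leq(R'+\tfrac12)\delta .
\end{equation}

The lower bound on $a$ is the argument of \cite{Bull11}.
Let $s=\sigma_n(\bz^*)$.
By (\ref{post}) and the Cauchy--Schwarz inequality, $\mu_n(\bz^*)\geq\hat g(\bz^*)-R's$. Also $\hat g(\bz^*)-y_n^*\geq\hat r_N\geq0$.
Thus
$$a\geq\alpha_n(\bz^*)\geq E(\hat r_N-R's+sW)^+\geq\max\{\hat r_N-R's,\ s\,h(-R')\},$$
where the last step drops either the positive part or the term $\hat r_N$.
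So $\hat r_N\leq a+R's\leq a+R'a/h(-R')=\kappa a$ by (\ref{hratio}), and (\ref{upper}) completes the proof.
\wbox

\section{Necessity of the conditions in Section \ref{sec:bound}}\label{app:examples}

In both examples $D=2$, $d=1$, $B=(1,0)^T$ and $K(0)=1$, and (A1)--(A4) hold.

\medskip
{\sc Example 1: (\ref{original}) fails without (B1).}
Let $m\geq1$ be an integer, $\ell=1/(2m)$ and $K(z)=\{(1-|z|/\ell)^+\}^2$.
Then $\cF K(\xi)=\ell\,\psi(2\pi\ell\xi)$ with $\psi(\omega)=4(\omega-\sin\omega)/\omega^3$.
The function $\psi$ is positive, and $1/\psi(\omega)\leq C(1+\omega^2)$ for an absolute constant $C$.
It is non-increasing for $\omega\geq0$ because $3\sin\omega\leq\omega(2+\cos\omega)$ there.

Fix a smooth function $b$ supported in $[-\tfrac12,\tfrac12]$ with $\max b=b(0)=1$ and $b''(0)\neq0$, and let $g=\sqrt\ell\,b$.
The standard bound $\Vert g\Vert^2\leq\int|\cF g|^2/\cF K$ \citep[Lemmas 1 and 2]{Bull11} gives
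$$\Vert g\Vert^2\leq C\int(1+4\pi^2\xi^2)|\cF b(\xi)|^2\,d\xi .$$
So $R$ and $C_2$ can be chosen independently of $m$.

Suppose that all initial points have $|B^T\bx_i|\geq\tfrac12$.
Their responses vanish, so $\hat B=B$ minimizes the MAVE criterion, and we take this estimate.
Under (B2), EI may select $\tfrac12,\tfrac12+\ell,\dots,1$ in turn.
Indeed the posterior mean stays zero, and each new point has the largest possible variance, namely $1$.
For $N_1=m$ we get $r_N=(2m)^{-1/2}$, whereas the right side of (\ref{original}) is $O(1/m)$.
\wbox

\bigskip
{\sc Example 2: (\ref{original}) fails if the projected initial sample is interpolated.}
Take prior mean zero, $K(z)=(1+|z|)e^{-|z|}$ and $g(z)=K(z-\tfrac12)$.
Here $\cF K(\xi)=4(1+4\pi^2\xi^2)^{-2}$, and (A1)--(A4) and (B1) hold with $R=C_2=1$.
The function $g$ increases on $(-\infty,\tfrac12]$, and $\max g-g(0)>0.09$.

Let $N_0=2$ and $\hat B=(\cos\theta,\sin\theta)^T$, so that $\Delta=\sin\theta$.
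This $\hat B$ minimizes the MAVE criterion whenever $z_1=\hat B^T\bx_1$ and $z_2=\hat B^T\bx_2$ differ, since a line fits two points exactly.
Fix a small $\theta>0$ and then a large $N$ so that the right side of (\ref{original}) is below $0.09$.
Start the loop from $\cG_2=\{(z_1,y_1),(z_2,y_2)\}$, and consider any sequence of initial samples with
$$\bx_1\to0,\qquad \bx_2\to\tfrac12(-\sin\theta,\cos\theta)^T,\qquad \eta:=z_2-z_1>0 .$$
Then $z_1,z_2\to0$ and $y_2-y_1\to-\gamma$, where $\gamma=g(0)-g(-\tfrac12\sin\theta)>0$.

We claim that, along a subsequence, $z_3,\dots,z_N$ converge to distinct negative limits $t_3,\dots,t_N$.
Suppose this is known up to an index $n$ with $2\leq n<N$; for $n=2$ there is nothing to assume.
Since $K$ is $C^2$, the map $z\mapsto k_z$ is continuously differentiable in $\cH$. So the vectors
$$k_{z_1},\quad (k_{z_2}-k_{z_1})/\eta,\quad k_{z_3},\ \dots,\ k_{z_n}$$
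converge to $K,-K',k_{t_3},\dots,k_{t_n}$, which are linearly independent because $\cF K>0$.
The function $\eta\mu_n$ lies in the span of the displayed vectors, and its inner products with them tend to $0,-\gamma,0,\dots,0$.
Hence $\eta\mu_n$ converges uniformly to a combination $w$ of the limit vectors with
$$w(0)=w(t_3)=\dots=w(t_n)=0,\qquad w'(0)=-\gamma .$$
On $[0,\rho]$ each limit vector is an affine function times $e^{-z}$, so $w(z)=-\gamma ze^{-z}\leq0$ there.
Just to the left of $0$, $w$ is positive.
Since $|\alpha_n-\mu_n^+|\leq|y_n^*|+\sigma_n\leq2$, we have $\eta\alpha_n\to w^+$ uniformly.
Every limit point of the maximizer $z_{n+1}$ therefore lies in $\{w>0\}$, so it is negative and differs from $t_3,\dots,t_n$.
This proves the claim.

Along the subsequence, every response has a limit of at most $g(0)$, so eventually $r_N>0.09$.
As the sequence was arbitrary, (\ref{original}) fails with this $\hat B$ for a non-empty open set of initial samples.
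\wbox

\end{document}
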